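\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\Rclq}{\mathscr{R}_{\mathrm{clq}}}
\newcommand{\Rlin}{\mathscr{R}_{\mathrm{lin}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\begin{document}
\title{When Degraded Subchannels Determine the Capacity of AWGN Broadcast Channels with Receiver Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the $K$-receiver AWGN broadcast channel with private messages, distinct noise variances, and receiver message side information. Any set of receivers in which none knows the message of a stronger one must obey the classical degraded-channel bound. We determine, for every $K$, the side information graphs for which these bounds together are tight, in three senses. All three require reciprocity: if a receiver knows the message of a stronger receiver, then the stronger one knows its message too. Given reciprocity, the answer depends only on a conflict graph ordered by noise level. (i) The bound is the capacity region if and only if the conflict graph is transitive, that is, no three receivers form the ``group~4'' of Asadi, Ong and Johnson. (ii) Its gap is bounded over all powers and noise levels of the given order if and only if the conflict graph is perfect after a new vertex is joined to the receivers beyond any one noise threshold. The gap is then at most half a bit per receiver. (iii) For any fixed noise levels, it is asymptotically tight at low power if and only if the conflict graph is perfect.
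\end{abstract}

\section{Introduction}
We study private messages sent over an additive white Gaussian noise broadcast channel (AWGN BC) to $K$ receivers, each of which already holds some of the other messages. We ask for which side information graphs the capacity region is determined by the subchannels on which the side information is useless.

\subsection{Background}
Without side information, the capacity region of the AWGN BC is classical \cite{Bergmans}. With side information, it is known for two receivers \cite{Wu}, and for any number of receivers that all decode every message \cite{Tuncel}. For three receivers, Yoo et al.\ \cite{Yoo} showed that a polyhedral bound built from acyclic subgraphs is within a constant gap of capacity. Yuan et al.\ \cite{Yuan} obtained a half-bit gap for the two-pair two-way relay channel, whose downlink is a four-receiver instance.

The noiseless problem is index coding. For symmetric side information, its acyclic bound is tight on perfect graphs \cite{BarYossef,AK}, and is loose on odd holes and their complements \cite{BKL}. In a noisy channel the order of the receivers matters as well as the graph.

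\subsection{Existing Results and Contributions}
Asadi, Ong and Johnson \cite{AOJ,AOJ2} sorted the 64 three-receiver configurations into eight groups and found the capacity region of 52. Sima and Chen \cite{Sima} independently found 46 of these, and gave an outer bound valid for all $K$.

One converse argument is used twice in \cite{AOJ}: keep only receivers that do not know the messages of the stronger receivers kept, and apply the bound for the degraded BC. We call the intersection of all such constraints the \emph{clique bound}. It is shown in \cite{AOJ} to be exact for two members of group~7. For group~4, which differs from group~7 by a single arc, the bounds of \cite{AOJ} do not meet everywhere.

We characterize the tightness of the clique bound for all $K$ and all side information graphs. Table~\ref{tab} gives the results; its terms are defined in Section~\ref{sec:model}. For reciprocal graphs the clique bound coincides with the bound of \cite{Sima}, so the table also settles when that bound is tight on these graphs.

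\begin{table}[h]
\caption{Tightness of the clique bound for reciprocal graphs and $N_1<\dots<N_K$. Without reciprocity, all three properties fail.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|c|}
\hline
The bound & if and only if the conflict graph is & Smallest failure & Theorems\\
\hline
is exact (any fixed power and noise) & transitive & path $1,2,3$ (group 4) & \ref{th:in1}, \ref{th:out1}\\
has a gap bounded over all powers and noise levels & level-perfect & path $3,1,2,4$ & \ref{th:in2}, \ref{th:out2}\\
is tight as the power vanishes (any fixed noise) & perfect & five-cycle & \ref{th:in3}, \ref{th:out3}\\
\hline
\end{tabular}
\end{table}

The first row gives the exact capacity region for at least $3^{\lfloor K^2/4\rfloor}$ configurations. In the second row the worst-case gap is either at most half a bit or infinite. The third row does not follow from the index coding results: its converse excludes rate tuples that can be achievable when the noise variances are equal (Section~\ref{sec:eval3}).

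\section{System Model}\label{sec:model}
Receiver $i\in[K]=\{1,\dots,K\}$ observes $Y_i=X+Z_i\in\mathbb{R}^n$, where $Z_i$ has i.i.d.\ $\mathcal{N}(0,N_i)$ entries and $0<N_1<\dots<N_K$. Thus $i$ is \emph{stronger} than $j$ if $i<j$. We write $s_i=1/N_i$ and $C(x)=\frac12\ln(1+x)$, and measure rates in nats. The codeword $X$ is a function of independent uniform messages $M=(M_1,\dots,M_K)$ and satisfies $|X|^2\le nP$, where $P>0$.

Receiver $i$ requests $M_i$ and knows $M_{\mathcal{O}_i}$. Here $\mathcal{O}_i$ is the set of out-neighbors of $i$ in the directed side information graph $\G$, and $M_A=(M_j)_{j\in A}$. The capacity region $\CC$ is the closure of the set of rate tuples achievable with vanishing average error probability.

\subsection{Graph Classes}
The \emph{conflict graph} $\HH$ is the undirected graph on $[K]$ in which $i<j$ are adjacent if receiver $j$ does not know $M_i$. It carries the same information as the group leader of \cite{AOJ}. We call $\G$ \emph{reciprocal} if $i\in\mathcal{O}_j$ and $i<j$ imply $j\in\mathcal{O}_i$. In that case non-adjacent receivers know each other's messages. Of two adjacent receivers, the stronger may or may not know the message of the weaker.

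An \emph{odd hole} is an induced odd cycle of length at least five, and an \emph{odd antihole} is an induced complement of such a cycle. A graph is \emph{perfect} if the chromatic number equals the clique number in every induced subgraph. By the strong perfect graph theorem \cite{SPGT}, this holds exactly when there is no odd hole or odd antihole. We use two further classes.
\begin{itemize}
\item $\HH$ is \emph{transitive} if, for $i<j<k$, the edges $ij$ and $jk$ force the edge $ik$. Equivalently, no three receivers induce a member of group~4.
\item For $t\in[K]$, let $\HH_t$ be $\HH$ with a new vertex $0$ joined to $t+1,\dots,K$. We call $\HH$ \emph{level-perfect} if every $\HH_t$ is perfect.
\end{itemize}
We regard vertex $0$ as stronger than every receiver. If $\HH$ is transitive, then each $\HH_t$ is transitive, so it is a comparability graph and is perfect. Hence transitive implies level-perfect, which implies perfect. The two paths in Table~\ref{tab} show that neither implication reverses.

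\subsection{The Clique Bound}
The least power needed to serve a set $Q$ of receivers without side information is \cite{Bergmans}
\begin{equation}\label{eq:PQ}
P_Q(R)=\sum_{i\in Q}N_i\big(e^{2R_i}-1\big)\exp\Big(2\sum_{j\in Q,\,j>i}R_j\Big).
\end{equation}
It is obtained from $z=0$ by applying the maps $z\mapsto(z+N_i)e^{2R_i}-N_i$ for $i\in Q$, strongest first. Define
\begin{align*}
\Rclq&=\{R\ge0: P_Q(R)\le P\text{ for all cliques $Q$ of $\HH$}\},\\
\Rlin&=\Big\{R\ge0: \sum_{i\in Q}R_i\le C(Ps_{\min Q})\text{ for all nonempty cliques $Q$ of $\HH$}\Big\}.
\end{align*}
Replacing each $N_i$ by $N_{\min Q}$ in \eqref{eq:PQ} shows that $\Rclq\subseteq\Rlin$. If $\G$ is reciprocal, its acyclic vertex sets are exactly the cliques of $\HH$. Then $\Rlin$ is the bound of \cite{Yoo}, and each constraint of \cite[Theorem~3]{Sima} is a clique constraint, possibly with some noise variances lowered.

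\subsection{Preliminary Lemmas}
The first lemma is standard random coding.

\begin{lemma}\label{lem:rc}
Let $V_1,\dots,V_K,T$ be independent, with each $V_i$ finite. Let $X\in\mathbb{R}^m$ be a function of them with $\EE|X|^2\le mP$. Then the tuple $R_i=\frac1m I(V_i;Y_i\mid V_{\mathcal{O}_i},T)$ lies in $\CC$.
\end{lemma}
\begin{IEEEproof}
Treat $m$ channel uses as one. Draw an i.i.d.\ sequence for $T$, known to all, and an independent i.i.d.\ codebook for each message. Averaged over the codebooks, receiver $i$ faces a memoryless channel from $V_i$ to $(Y_i,V_{\mathcal{O}_i},T)$. To meet the power constraint, append an arbitrarily small fraction of zeros and replace any violating codeword by zero. Violations have vanishing probability by the law of large numbers.
\end{IEEEproof}

Taking $V_i=M_i$ and using Fano's inequality shows that the average power constraint of \cite{AOJ} gives the same region $\CC$.

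For a code, a set $A\subseteq[K]$ and $s\ge0$, put
\[
F_A(s)=I(X;Y(s)\mid M_{A^c}),\qquad Y(s)=\sqrt{s}\,X+Z,
\]
where $Z$ is standard Gaussian. A \emph{polymatroid} is a nondecreasing submodular set function that vanishes on $\emptyset$.

\begin{lemma}\label{lem:prof}
Every code with error probability $\epsilon$ has the following properties.
\begin{enumerate}
\item[(a)] For each $s$, the map $A\mapsto F_A(s)$ is a polymatroid, and $F_A(s)\le nC(Ps)$.
\item[(b)] For $A\subseteq B$, the difference $F_B(s)-F_A(s)$ is nondecreasing in $s$.
\item[(c)] The function $e^{2F_A(s)/n}$ is concave in $s$ and equals $1$ at $s=0$. In particular, $F_A$ is concave.
\item[(d)] If $i\notin A$ and $A\cap\mathcal{O}_i=\emptyset$, then $(1-\epsilon)H(M_i)-\ln2\le F_{A\cup\{i\}}(s_i)-F_A(s_i)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $A\subseteq B$, the chain rule and the independence of the messages give
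\[
F_B(s)-F_A(s)=I(M_{B\setminus A};Y(s),M_{B^c}).
\]
This gives the polymatroid property, (b) by data processing, and (d) by Fano's inequality. The bound in (a) is the point-to-point converse.

Costa's theorem \cite{Costa} states that $\Lambda(\tau)=e^{2h(X+\sqrt{\tau}Z)/n}/(2\pi e)$ is concave in $\tau$. Hence $e^{2I(X;Y(s))/n}=s\Lambda(1/s)$ is concave in $s$. Apply this given each value of $M_{A^c}$. A weighted geometric mean of positive concave functions is concave, which gives (c).
\end{IEEEproof}

Given $R\in\CC$, take codes with $n\to\infty$, $\epsilon\to0$ and rates tending to $R$. The functions $F_A/n$ are $P/2$-Lipschitz, so along a subsequence they converge to functions $f_A$. We call these a \emph{profile} of $R$. A profile satisfies (a)--(c) with $n=1$, and
\begin{equation}\label{eq:dec}
R_i\le f_{A\cup\{i\}}(s_i)-f_A(s_i)\qquad\text{if } i\notin A,\ A\cap\mathcal{O}_i=\emptyset.
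\end{equation}
In particular, \eqref{eq:dec} holds when $A$ consists of stronger neighbors of $i$ in $\HH$.

This recovers the known inclusion $\CC\subseteq\Rclq$ \cite{Sima}. For a clique $q_1<q_2<\cdots$, define $z_k$ by $f_{\{q_1,\dots,q_k\}}(s_{q_k})=C(z_ks_{q_k})$, and let $z_0=0$. Then (c) and \eqref{eq:dec} give $z_k\ge(z_{k-1}+N_{q_k})e^{2R_{q_k}}-N_{q_k}$, and (a) gives $z_k\le P$.

\begin{lemma}\label{lem:rec}
If $\G$ is not reciprocal, there are $i<j$ such that $R_i+R_j\le C(Ps_i)$ on $\CC$, while $\Rclq$ contains the tuple with $R_i=C(Ps_i)$, $R_j=C(Ps_j)$ and all other rates zero.
\end{lemma}
\begin{IEEEproof}
Take $i<j$ with $i\in\mathcal{O}_j$ and $j\notin\mathcal{O}_i$. No clique contains both, which gives the second claim. For the first, add $R_j\le f_{\{j\}}(s_j)\le f_{\{j\}}(s_i)$ and $R_i\le C(Ps_i)-f_{\{j\}}(s_i)$.
\end{IEEEproof}

\section{Transitive Graphs: Exact Capacity}
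This section gives a scheme that meets the clique bound on reciprocal transitive graphs, and then shows that the bound is loose on all other graphs.

\subsection{Inner Bound}
The scheme combines rate splitting, superposition, and XOR with zero padding, as do the three-receiver schemes of \cite{AOJ}. Each receiver is given an interval of power levels. For $i=1,\dots,K$ in turn, set
\[
a_i=\max\{b_j: j<i,\ j\text{ adjacent to }i\},\qquad b_i=(a_i+N_i)e^{2R_i}-N_i,
\]
where the maximum of the empty set is $0$. Cut $(0,\max_i b_i]$ into \emph{layers} at all the points $a_i$ and $b_i$. For a layer $\ell=(z',z]$, let
\[
S_\ell=\{i:\ell\subseteq(a_i,b_i]\},\qquad c_i(\ell)=C\Big(\frac{z-z'}{z'+N_i}\Big).
\]
The values $c_i(\ell)$, taken over the layers with $i\in S_\ell$, sum to $R_i$.

Fix $\epsilon\in(0,1)$. Split $M_i$ into one string of $\lfloor(1-\epsilon)nc_i(\ell)/\ln2\rfloor$ bits for each such layer. The index of layer $\ell$ is the XOR of its strings, padded at the end with zeros. It selects a word from an independent i.i.d.\ $\mathcal{N}(0,z-z')$ codebook. The sum of the selected words is sent.

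\begin{theorem}\label{th:in1}
If $\G$ is reciprocal and $\HH$ is transitive, then $\CC=\Rclq$.
\end{theorem}
\begin{IEEEproof}
Let $R\in\Rclq$. Starting from $i$ and following maximizers in the definition of $a_i$ gives a path $Q$ of successively stronger receivers with $b_i=P_Q(R)$. By transitivity $Q$ is a clique, so $b_i\le P$. Thus the average power is at most $P$, and the codeword constraint is met as in Lemma~\ref{lem:rc}.

Receiver $i$ decodes all layers above $a_i$ from the top down, treating lower layers as noise. Consider such a layer $\ell$, and $j\in S_\ell\setminus\{i\}$ with $M_j$ unknown to receiver $i$. By reciprocity, $j$ is adjacent to $i$. If $j<i$, then $b_j\le a_i$, contradicting $j\in S_\ell$. So $j>i$ and $c_j(\ell)\le c_i(\ell)$. Receiver $i$ therefore knows the index of $\ell$ apart from at most its first $(1-\epsilon)nc_i(\ell)/\ln 2$ bits, and decodes it reliably.

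Adjacent receivers have disjoint intervals. Hence, when $i\in S_\ell$, receiver $i$ knows every other string in the XOR and recovers its own. Let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Converse}
\begin{theorem}\label{th:out1}
If $\G$ is not reciprocal or $\HH$ is not transitive, then $\CC\ne\Rclq$ for every $P>0$ and all $N_1<\dots<N_K$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:rec}, we may assume that $\HH$ is not transitive. Relabel a violating triple as $1<2<3$, with edges $12$ and $23$ only, and set all other rates to zero. Choose $x,y>0$ with
\begin{equation}\label{eq:xy}
(1+xs_2)(1+ys_2)=1+Ps_2,\quad\text{that is,}\quad P=x+y+xys_2.
\end{equation}
Let
\begin{equation}\label{eq:pt}
R_1=C(xs_1),\qquad R_2=C(ys_2),\qquad R_3=C(Ps_3)-C(ys_3).
\end{equation}
Then $P_{\{1,2\}}(R)=P_{\{2,3\}}(R)=P$, so $R\in\Rclq$.

Suppose $R\in\CC$. Take a profile and write $\psi_A=e^{2f_A}$. By \eqref{eq:dec} and (a),
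\[
\psi_{1}(s_1)\ge1+xs_1,\qquad
(1+ys_2)\psi_{1}(s_2)\le\psi_{12}(s_2)\le1+Ps_2,\qquad
\psi_{2}(s_3)\le1+ys_3.
\]
The first inequality and concavity give $\psi_1(s_2)\ge1+xs_2$. By \eqref{eq:xy}, the middle chain then forces $\psi_1(s_2)=1+xs_2$ and $\psi_{12}(s_2)=1+Ps_2$.

The concave function $\psi_1(s)-1-xs$ vanishes at $0$ and $s_2$ and is nonnegative at $s_1>s_2$. It therefore vanishes on $[0,s_1]$, so $\psi_1(s_3)=1+xs_3$. Concavity also gives $\psi_{12}(s_3)\ge1+Ps_3$. By submodularity,
\[
1+Ps_3\le\psi_1(s_3)\psi_2(s_3)\le(1+xs_3)(1+ys_3).
\]
Thus $P\le x+y+xys_3$. This contradicts \eqref{eq:xy}, since $s_3<s_2$.
\end{IEEEproof}

\subsection{Evaluation}
Any graph $\HH$ whose edges all join the $\lfloor K/2\rfloor$ strongest receivers to the others is transitive. Each pair across this split has three reciprocal configurations. Theorem~\ref{th:in1} therefore covers at least $3^{\lfloor K^2/4\rfloor}$ graphs $\G$.

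The tuple \eqref{eq:pt} has $R_3\le C(xs_2)$. If receiver~1 knows $M_3$, scheme~2 of \cite{AOJ} with $\gamma P=x$ achieves it on the enhanced channel with $N_3=N_2$. So, for these four members of group~4 and distinct noise variances, the outer bound of \cite[Theorem~2]{AOJ} is also loose.

\section{Level-Perfect Graphs: Capacity Within Half a Bit}
This section gives a scheme based on coloring, and then shows that the gap is unbounded on every graph to which the scheme does not apply.

\subsection{Inner Bound}
The scheme assigns digits of the input to receivers, in the spirit of \cite{Yoo,TseYates}. Weak receivers can use only the leading digits. Coloring with such upper limits is the $\mu$-coloring of \cite{BC}, and we use the usual device of enforcing the limits by an added clique.

\begin{theorem}\label{th:in2}
Let $\G$ be reciprocal and $\HH$ level-perfect. For all $P$ and $N_1<\dots<N_K$, and every $R\in\Rlin$, the tuple with entries $(R_i-\frac12\ln2)^+$ lies in $\CC$.
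\end{theorem}
\begin{IEEEproof}
\emph{Assigning digits.} Fix $\eta>0$, and let $k_i=\lfloor R_i/\eta\rfloor$, $L_i=\lfloor C(Ps_i)/\eta\rfloor$ and $L=L_1$. Add to $\HH$ a clique $y_1,\dots,y_{K-1}$, and join $y_t$ to $t+1,\dots,K$. The new vertices have nested closed neighborhoods. No two adjacent vertices of an odd hole or antihole have this property, so any odd hole or antihole would lie in a copy of some $\HH_t$. Hence the enlarged graph is perfect.

Replace receiver $i$ by a clique of size $k_i$, and $y_t$ by a clique of size $L_t-L_{t+1}$. Replacing vertices by cliques preserves perfection \cite{Lovasz}. As $R\in\Rlin$, a clique whose strongest receiver is $i$ now has at most $L_i+\sum_{t<i}(L_t-L_{t+1})=L$ vertices. A clique without receivers also has at most $L$.

So there is a proper coloring with colors $1,\dots,L$. Rename the colors so that $y_t$ receives $L_{t+1}+1,\dots,L_t$. Then receiver $i$ has $k_i$ colors, all at most $L_i$, and adjacent receivers have no common color.

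\emph{Modulation.} Fix $\epsilon\in(0,\eta)$ and a length $m$. Let $q=\lfloor e^{m(\eta-\epsilon)}\rfloor$ and $z_l=Pe^{-2l\eta}$. For $l\le L$ and $d\in\mathbb{Z}_q$, draw $x_l(d)\in\mathbb{R}^m$ independently with i.i.d.\ $\mathcal{N}(0,z_{l-1}-z_l)$ entries. Call this collection $B$.

Let $V_i$ consist of one independent uniform element of $\mathbb{Z}_q$ for each color of $i$. Let $D_l$ be the sum of the elements of color $l$, or an independent uniform element if no receiver has that color. Put
\[
X=X_0+\sum_{l=1}^Lx_l(D_l),
\]
where $X_0$ is independent with i.i.d.\ $\mathcal{N}(0,z_L)$ entries. Then $\EE|X|^2=mP$.

\emph{Rates.} Since $C((z_{l-1}-z_l)/z_l)=\eta$, successive decoding recovers all the $D_l$ from $(X,B)$ with vanishing error as $m\to\infty$. Hence
\[
h(X\mid B)=I(D_1,\dots,D_L;X\mid B)+h(X_0)\ge\tfrac m2\ln(2\pi eP)-mL\epsilon-o(m).
\]
The conditional entropy power inequality gives $h(Y_i\mid B)\ge\frac m2\ln(2\pi e(P+N_i))-mL\epsilon-o(m)$. Also $h(Y_i\mid D_1,\dots,D_l,B)\le\frac m2\ln(2\pi e(z_l+N_i))$. Therefore
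\begin{align*}
\tfrac1mH(D_1,\dots,D_l\mid Y_i,B)&\le l\eta-C(Ps_i)+C(z_ls_i)+L\epsilon+o(1)\\
&=\tfrac12\ln\frac{e^{2l\eta}+Ps_i}{1+Ps_i}+L\epsilon+o(1).
\end{align*}
For $l=L_i$ we have $e^{2l\eta}\le1+Ps_i$, so the fraction is less than $2$.

By reciprocity, $V_i$ is a function of $D_1,\dots,D_{L_i}$ and $V_{\mathcal{O}_i}$. Apply Lemma~\ref{lem:rc}, with $T$ consisting of $B$, $X_0$ and the unused digits. Receiver $i$ obtains a rate of at least $k_i(\eta-\epsilon)-\frac12\ln2-L\epsilon-o(1)$. Let $m\to\infty$, then $\epsilon\to0$, then $\eta\to0$.
\end{IEEEproof}

\subsection{Converse}
The converse can use only conflicts with stronger receivers, since a receiver may know all the weaker messages. Some ordered odd holes then cause no loss at equal rates (see Section~\ref{sec:eval3}), so the hole must be chosen with care. We use alignment arguments of the kind found in \cite{BKL,Jafar}.

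Let $\J$ be an odd hole or antihole of some $\HH_t$, with clique number $\omega$. Call a polymatroid $r$ on its vertices \emph{admissible} if $r\le\omega$ and
\[
r(A\cup\{i\})\ge r(A)+1
\]
whenever $A$ is a set, possibly empty, of stronger neighbors of $i$ in $\J$.

\begin{lemma}\label{lem:comb}
If $\HH$ is not level-perfect, some $\HH_t$ has an odd hole or antihole with no admissible polymatroid.
\end{lemma}
\begin{IEEEproof}
Given an admissible $r$, write $x\sim x'$ if $r(\{x,x'\})=1$, allowing $x=x'$. Singletons have rank at least one. So, by submodularity, $x\sim x'$ implies $r(A\cup\{x\})=r(A\cup\{x'\})$ for all $A$. Hence $\sim$ is transitive. Adjacent vertices have joint rank at least two and are not related. We also have the following rule.
\begin{quote}
$(*)$ If a clique of $\omega-1$ vertices is weaker than and adjacent to both $x$ and $x'$, then $x\sim x'$.
\end{quote}
Indeed, adding that clique to $\{x,x'\}$, strongest first, raises the rank by at least $\omega-1$.

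\emph{Case 1: some $\HH_t$ has an odd antihole.} We may assume that its two strongest vertices are consecutive on the complementary cycle. If it contains $0$, this is automatic, because the two non-neighbors of $0$ are its only vertices in $\{1,\dots,t\}$. Otherwise, suppose that its two strongest vertices $a<b$ are not consecutive. One of the two arcs between them has odd length at least three. That arc and $0$ form an odd antihole of $\HH_b$, which we use instead.

Write the cycle as $v_0,v_1,\dots,v_{2\omega}$, with $v_0$ and $v_{2\omega}$ the two strongest vertices. Rule $(*)$ for the clique $v_2,v_4,\dots,v_{2\omega-2}$ gives $v_0\sim v_{2\omega}$. Each vertex of the clique $v_1,v_3,\dots,v_{2\omega-1}$ is adjacent to $v_0$ or to $v_{2\omega}$, and these two are interchangeable in $r$. Adding this clique to $\{v_0\}$, strongest first, gives rank at least $\omega+1$. This is a contradiction.

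\emph{Case 2: some $\HH_t$ has an odd hole.} Call a path in $\HH$ an \emph{arch} if it has at least two edges and both ends are weaker than all inner vertices. It is odd or even according to its number of edges. Deleting $0$ from an odd hole through $0$ leaves an induced odd arch. Conversely, an induced odd arch forms a hole with $0$ in $\HH_t$, where $t$ is its weakest inner vertex.

If an induced odd arch exists, let $\J$ be the hole formed by a shortest one. Otherwise, let $\J$ be any odd hole of $\HH$. Suppose that $r$ is admissible for $\J$. Here $\omega=2$, so $(*)$ says that stronger neighbors of a common vertex are related.

We claim that if an even arch in $\J$ has no odd arch as a subpath, then its second and second-to-last vertices are related. For two edges this is $(*)$. A longer arch splits at its weakest inner vertex $x$ into two parts of equal parity, each an edge or an arch. If both were odd, one would be an odd arch. So both are even arches. The two neighbors of $x$ are related by $(*)$, and the claim follows by induction.

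Suppose $\J$ is the cycle $0,v_0,\dots,v_m$. Split the arch $v_0,\dots,v_m$ at its weakest inner vertex. By minimality the odd part is a single edge, say $v_0v_1$. The claim for the even arch $v_1,\dots,v_m$ gives $v_2\sim v_{m-1}$. Rule $(*)$ at $v_m$ and at $v_0$ gives $v_{m-1}\sim0\sim v_1$. So the adjacent vertices $v_1$ and $v_2$ are related, a contradiction.

Suppose instead that $\J$ lies in $\HH$. Its two weakest vertices are consecutive, since otherwise one arc between them is an induced odd arch. Write $\J$ as $v_0,\dots,v_m$, with $v_m$ the weakest vertex and $v_0$ the next weakest. This path is an even arch whose proper subpaths are induced, so $v_1\sim v_{m-1}$. Rule $(*)$ at $v_m$ gives $v_{m-1}\sim v_0$. So $v_0\sim v_1$, again a contradiction.
\end{IEEEproof}

\begin{theorem}\label{th:out2}
Suppose that $\G$ is not reciprocal or $\HH$ is not level-perfect. For every $\Gamma>0$, there are $P$, $N_1<\dots<N_K$ and $R\in\Rclq$ such that the tuple with entries $(R_i-\Gamma)^+$ is not in $\CC$.
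\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:rec} with $P\to\infty$ covers non-reciprocal graphs. Otherwise take $\J\subseteq\HH_t$ from Lemma~\ref{lem:comb}, with $t=K$ if $0\notin\J$. Let $P=1$, let $\lambda$ be large, and put $\sigma=e^{2\omega\lambda}$ and $\sigma'=e^{2(\omega-1)\lambda}$. Choose $s_1>\dots>s_K$ with
\[
s_i\in[\sigma/2,\sigma]\ \text{ for } i\le t,\qquad s_i\in[\sigma'/2,\sigma']\ \text{ for } i>t.
\]
Give each receiver in $\J$ the rate $\lambda-\frac12\ln(2K)$, and all others rate zero. A clique contains at most $\omega$ receivers of $\J$. At most $\omega-1$ of these exceed $t$, since those are all adjacent to $0$. So every term of \eqref{eq:PQ} is at most $1/K$, and $R\in\Rclq$.

Suppose that $(R-\Gamma)^+\in\CC$ for all large $\lambda$, and take profiles of these tuples. Along a subsequence $\lambda\to\infty$, define for sets $A$ of receivers in $\J$
\[
r(A)=\lim\frac{f_A(\sigma)}{\lambda},\qquad r(A\cup\{0\})=1+\lim\frac{f_A(\sigma')}{\lambda},
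\]
the second only if $0\in\J$.

By (a), both expressions are nondecreasing and submodular in $A$, and at most $\omega$. The difference $f_A(\sigma)-f_A(\sigma')$ is nondecreasing in $A$ by (b). It is at most $\frac12\ln(\sigma/\sigma')=\lambda$ by (c). So $r(A\cup\{0\})-r(A)$ is nonnegative and nonincreasing in $A$, and $r$ is a polymatroid.

We have $r(\{0\})=1$ when $0\in\J$. Every receiver has $s_i\le\sigma$, and every receiver adjacent to $0$ has $s_i\le\sigma'$. Hence \eqref{eq:dec} and (b) show that $r$ is admissible. This contradicts the choice of $\J$.
\end{IEEEproof}

\subsection{Evaluation}
Suppose the receivers form disjoint clusters, and each knows exactly the other messages of its own cluster. Then $\HH$ has no induced four-vertex path. Deleting a vertex from an odd hole or antihole leaves such a path, so $\HH$ is level-perfect in every order. Theorem~\ref{th:in2} thus extends the downlink part of the half-bit result of \cite{Yuan} from two pairs to any number of clusters of any sizes.

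In contrast, take the symmetric side information $1\leftrightarrow4\leftrightarrow3\leftrightarrow2$. Its conflict graph is the perfect path $3,1,2,4$, but $\HH_2$ is a five-cycle. So the constant gap of the acyclic bound for three receivers \cite{Yoo} does not persist for four.

\section{Perfect Graphs: Capacity at Low Power}
In this section $N_1<\dots<N_K$ are fixed and $P\to0$, which is the regime of minimum energy per bit. We measure tightness by
\[
\rho(P)=\max\{\rho\in[0,1]:\rho\,\Rclq\subseteq\CC\}.
\]

\subsection{Inner Bound}
The scheme shares time among the stable sets of $\HH$, that is, the sets of pairwise non-adjacent receivers. It is the counterpart of fractional clique covering in index coding \cite{BKL,AK}.

\begin{theorem}\label{th:in3}
If $\G$ is reciprocal and $\HH$ is perfect, then $\rho(P)\ge\ln(1+Ps_1)/(Ps_1)$. In particular, $\rho(P)\to1$ as $P\to0$.
\end{theorem}
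\begin{IEEEproof}
Let $R\in\Rclq$ and $x_i=2N_iR_i/P$. By \eqref{eq:PQ}, the $x_i$ sum to at most one on each clique. In a perfect graph, every nonnegative vector with this property is a convex combination of indicator vectors of stable sets \cite{Chvatal}. By Theorem~\ref{th:in1} applied to a stable set, its members can all receive their rates $C(Ps_i)$ at once. Time sharing gives receiver $i$ the rate $x_iC(Ps_i)=R_i\ln(1+Ps_i)/(Ps_i)$. The factor multiplying $R_i$ is smallest for $i=1$.
\end{IEEEproof}

\subsection{Converse}
Consider any sequence of codes, and let $E=nP$ be the energy budget of each. The functions $2F_A/E$ are concave and $1$-Lipschitz. Along a subsequence they converge to concave functions $g_A$ with $0\le g_A(s)\le s$. Put $u(A)=\lim_{s\downarrow0}g_A(s)/s$, so that $g_A(s)\le s\,u(A)$.

The next lemma splits the energy into shares $e_S$, where $S$ is the set of messages on which the share depends. This is an asymptotic form of Hoeffding's decomposition \cite{Hoeffding}. The proof borrows the weak side observation of \cite{Montanari}, and the use of transportation inequalities in converses from \cite{PW}.

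\begin{lemma}\label{lem:energy}
The limits have the following properties.
\begin{enumerate}
\item[(i)] There are numbers $e_S\ge0$ for $S\subseteq[K]$, with $\sum_Se_S\le1$, such that $u(A)=\sum_{S:\,S\cap A\ne\emptyset}e_S$ for all $A$.
\item[(ii)] If $g_A(s)=s\,u(A)$ and $g_B(s)=s\,u(B)$ at some $s>0$, then $g_{A\cup B}(s)=s\,u(A\cup B)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For random vectors, write $\|\xi\|^2=\EE|\xi|^2$ and $\mmse(\xi\mid U)=\|\xi-\EE[\xi\mid U]\|^2$. Write $\xi\approx\xi'$ if $\|\xi-\xi'\|^2=o(E)$. Each standard Gaussian vector introduced below is independent of everything else. We use the I-MMSE identity \cite{GSV}
\begin{equation}\label{eq:immse}
2I(\xi;\sqrt s\,\xi+Z\mid U)=\int_0^s\mmse(\xi\mid U,\sqrt\tau\,\xi+Z)\,d\tau,
\end{equation}
whose integrand is nonincreasing in $\tau$.

\emph{Step 1: a stable estimate.} Call a sequence of side variables $W$ \emph{negligible} if $I(M;W)=o(E)$. For such $W$,
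\begin{equation}\label{eq:neg}
0\le F_{S^c}(s)-I(X;Y(s)\mid W,M_S)=I(W;Y(s)\mid M_S)\le I(M;W)=o(E).
\end{equation}
By \eqref{eq:immse}, $\liminf\mmse(X\mid W,M_S)/E\ge g_{S^c}(s)/s$ for every $s>0$. Hence this lower limit is at least $u(S^c)$.

Let $\delta\to0$ along the sequence so slowly that $2F_A(\delta)/(\delta E)\to u(A)$ for all $A$. From now on, set
\[
W=\sqrt\delta\,X+Z_0,\qquad \xi_S=\EE[X\mid W,M_S].
\]
Then $I(M;W)\le\delta E/2$, so $W$ is negligible. Also \eqref{eq:immse} gives $\|X-\xi_S\|^2\le2F_{S^c}(\delta)/\delta$. Therefore
\begin{equation}\label{eq:u}
\|X-\xi_S\|^2/E\to u(S^c).
\end{equation}
So $W$ attains the lower bound. By the Pythagorean identity,
\begin{equation}\label{eq:stab}
\EE[X\mid W,W',M_S]\approx\xi_S\qquad\text{whenever $(W,W')$ is negligible.}
\end{equation}

\emph{Step 2: the projections commute.} We show that for all $S,T\subseteq[K]$,
\begin{equation}\label{eq:comm}
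\EE[\xi_S\mid W,M_T]\approx\xi_{S\cap T}.
\end{equation}
Let $U=S\cap T$ and $W'_\tau=\sqrt\tau\,\xi_S+Z'$. As $\xi_S$ is a function of $(W,M_S)$,
\begin{align*}
I(\xi_S;W'_\tau\mid W,M_U)-I(\xi_S;W'_\tau\mid W,M_T)&=I(M_T;W'_\tau\mid W,M_U)\\
&\le I(M_T;M_S\mid W,M_U)\le I(M_T;W\mid M_S)\le\delta E/2.
\end{align*}
The second inequality uses $I(M_T;M_S\mid M_U)=0$. Take $\tau=\sqrt\delta$ and expand the left side by \eqref{eq:immse}. It follows that for some $\tau\le\sqrt\delta$, the variable $W'=W'_\tau$ satisfies
\[
\big\|\EE[\xi_S\mid W,W',M_T]-\EE[\xi_S\mid W,W',M_U]\big\|^2\le\sqrt\delta\,E.
\]
Moreover $I(M;W,W')\le(\delta+\sqrt\delta)E/2$, so $(W,W')$ is negligible. Applying \eqref{eq:stab} to $S$ and then to $U$ gives
\[
\EE[\xi_S\mid W,W',M_U]\approx\EE[X\mid W,W',M_U]\approx\xi_U.
\]
Thus $\EE[\xi_S\mid W,W',M_T]\approx\xi_U$. Taking conditional expectations given $(W,M_T)$ proves \eqref{eq:comm}.

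\emph{Step 3: proof of (i).} Pass to a subsequence on which $\|X\|^2/E\to c\le1$. By \eqref{eq:u}, $\|\xi_T\|^2/E\to v(T):=c-u(T^c)$. By \eqref{eq:comm}, $\EE\langle\xi_T,\xi_{T'}\rangle/E\to v(T\cap T')$. Define the $e_S$ by M\"obius inversion, so that $v(T)=\sum_{S\subseteq T}e_S$. Then
\[
\frac1E\Big\|\sum_{T\subseteq S}(-1)^{|S\setminus T|}\xi_T\Big\|^2
\longrightarrow\sum_{U\subseteq S}e_U\Big(\sum_{T:\,U\subseteq T\subseteq S}(-1)^{|S\setminus T|}\Big)^2=e_S,
\]
so $e_S\ge0$. Finally, $\sum_Se_S=v([K])=c$ and $u(A)=v([K])-v(A^c)$.

\emph{Step 4: proof of (ii).} Let $\gamma$ be the standard Gaussian law. Put $\Delta_A=\sqrt s\,(X-\xi_{A^c})$, and let $\mu_A$ be the conditional law of $\Delta_A+Z$ given $(W,M_{A^c})$. By \eqref{eq:neg} and \eqref{eq:u},
\[
d_A:=\EE\,D(\mu_A\|\gamma)=\tfrac12\|\Delta_A\|^2-I(X;Y(s)\mid W,M_{A^c})=\tfrac E2\big(s\,u(A)-g_A(s)\big)+o(E).
\]
The same holds for every set. So $d_A$ and $d_B$ are $o(E)$, and we must show that $d_{A\cup B}=o(E)$.

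Let $U=(A\cup B)^c$. The logarithm of the density of $\mu_{A\cup B}$ with respect to $\gamma$ is
\[
\varphi(y)=\ln\EE\big[e^{\langle y,\Delta_{A\cup B}\rangle-|\Delta_{A\cup B}|^2/2}\,\big|\,W,M_U\big].
\]
This function is determined by $(W,M_U)$. It is convex and $\kappa$-Lipschitz, with $\kappa=2\sqrt{sE}$. By Jensen's inequality, $\EE\varphi(Z)\le0$.

Talagrand's inequality \cite{Talagrand} bounds the quadratic Wasserstein distance from a law $\mu$ to $\gamma$ by $\sqrt{2D(\mu\|\gamma)}$. Hence, conditionally on $(W,M_{A^c})$, we can replace $\Delta_A+Z$ by $Z$ inside a $\kappa$-Lipschitz function at an expected cost of at most $\kappa\sqrt{2d_A}=o(E)$. The same is true for $B$. Therefore
\begin{align*}
d_{A\cup B}&=\EE\varphi\big(\sqrt s\,(\xi_{A^c}-\xi_U)+\Delta_A+Z\big)\\
&\le\EE\varphi\big(\sqrt s\,(\xi_{A^c}-\xi_U)+Z\big)+o(E)&&\text{(replacement for $A$)}\\
&\le\EE\varphi\big(\EE[\Delta_B\mid W,M_{A^c}]+Z\big)+o(E)&&\text{(by \eqref{eq:comm} and the Lipschitz bound)}\\
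&\le\EE\varphi(\Delta_B+Z)+o(E)&&\text{(convexity)}\\
&\le\EE\varphi(Z)+o(E)\le o(E)&&\text{(replacement for $B$).}
\end{align*}
This proves (ii).
\end{IEEEproof}

\begin{theorem}\label{th:out3}
If $\G$ is not reciprocal or $\HH$ is not perfect, then $\limsup_{P\to0}\rho(P)<1$ for every fixed $N_1<\dots<N_K$.
\end{theorem}
\begin{IEEEproof}
If $\G$ is not reciprocal, Lemma~\ref{lem:rec} bounds the upper limit by $s_i/(s_i+s_j)$. Otherwise let $V$ be the vertex set of an odd hole or antihole of $\HH$, with clique number $\omega\ge2$ and largest stable set of size $\alpha$. Then $|V|=\alpha\omega+1$, there are exactly $|V|$ cliques of size $\omega$ in $V$, and each vertex lies in exactly $\omega$ of them \cite{Padberg}. We call these the maximum cliques.

Suppose $\rho(P)\to1$ along a sequence $P\to0$. By \eqref{eq:PQ}, $\Rclq$ contains tuples with $R_i=(1-o(1))Ps_i/(2\omega)$ for $i\in V$ and $R_i=0$ elsewhere. So $\CC$ contains such tuples too. For each $P$ choose a code with rates of this form on $V$, long enough that $E=nP\to\infty$ and the error probability tends to zero. By Lemma~\ref{lem:prof}(d), the limits $g_A$ satisfy
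\begin{equation}\label{eq:g}
g_{A\cup\{i\}}(s_i)-g_A(s_i)\ge s_i/\omega
\end{equation}
for each $i\in V$ and each set $A$ of stronger neighbors of $i$.

Let $q_1<\dots<q_\omega$ be a maximum clique. Put $T_k=\{q_1,\dots,q_k\}$, $\theta_k=g_{T_k}(s_{q_k})/s_{q_k}$ and $\theta_0=0$. By \eqref{eq:g} and concavity,
\[
\theta_k\ge\frac{g_{T_{k-1}}(s_{q_k})}{s_{q_k}}+\frac1\omega\ge\theta_{k-1}+\frac1\omega .
\]
Since $\theta_\omega\le1$, equality holds throughout. So for $k\ge2$, the ratio $g_{T_{k-1}}(s)/s$ takes the same value at the two distinct points $s_{q_k}<s_{q_{k-1}}$. By concavity, $g_{T_{k-1}}$ is linear on $[0,s_{q_{k-1}}]$. Hence
\[
g_{T_{k-1}}(s_{q_k})=s_{q_k}u(T_{k-1}),
\]
which also holds trivially for $k=1$.

For $i\in V$, let $A_i$ be the set of stronger vertices that share a maximum clique with $i$. It is a union of sets $T_{k-1}$ with $q_k=i$. So Lemma~\ref{lem:energy}(ii) gives $g_{A_i}(s_i)=s_iu(A_i)$. By \eqref{eq:g} and Lemma~\ref{lem:energy}(i),
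\begin{equation}\label{eq:share}
\frac1\omega\le u(A_i\cup\{i\})-u(A_i)=\sum_{S:\,i\in S^*}e_S,
\end{equation}
where $S^*=\{i\in S\cap V:S\cap A_i=\emptyset\}$.

No two vertices of $S^*$ lie in a common maximum clique. Counting maximum cliques gives $\omega|S^*|\le\alpha\omega+1$, so $|S^*|\le\alpha$. Summing \eqref{eq:share} over $i\in V$ yields
\[
\alpha+\frac1\omega\le\sum_Se_S|S^*|\le\alpha,
\]
a contradiction.
\end{IEEEproof}

\subsection{Evaluation}\label{sec:eval3}
The strict ordering of the noise variances is essential to this argument. Let $\HH$ be the cycle $1,2,3,4,5$, and let each receiver know all other messages except those of its stronger neighbors. Every receiver can decode its message from the two packets
\[
M_1\oplus M_3\oplus M_4,\qquad M_2\oplus M_3\oplus M_5.
\]
If all noise variances equal $N$, every receiver therefore gets the rate $\frac12C(P/N)$, which is $(1-o(1))P/(4N)$. The proof of Theorem~\ref{th:out3} shows that the corresponding rates $(1-o(1))P/(4N_i)$ are not achievable once $N_1<\dots<N_5$, however small the fixed differences are.

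\section{Conclusion}
We determined when the degraded subchannels of a $K$-receiver AWGN BC with private messages, distinct noise variances and receiver message side information describe its capacity region. Reciprocity is necessary in each of the three senses considered. Given reciprocity, the description is exact precisely for transitive conflict graphs, so group~4 is the only obstruction for any number of receivers. It has a uniformly bounded gap precisely for level-perfect conflict graphs, and that gap is at most half a bit. It is tight at low power precisely for perfect conflict graphs.

\end{document}
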